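# A SHARP COMPUTATIONAL THRESHOLD FOR HIGH-DIMENSIONAL STRUCTURED MIXTURE MODELS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Guarantees for subgroup analysis with high-dimensional structured mixture models concern the exact posterior or a global optimizer of a non-convex criterion. We show that whether an efficient algorithm can attain them depends on overlap, supplied either by controls or by uncertain subgroup membership. Under constant overlap, we construct a double-well loss whose stationary points are all accurate. The resulting polynomial-time algorithm needs no initial value, no control arm, and no model for the covariates. It attains the sparse regression rate, selects the true model under a beta-min condition, and nearly maximizes the evidence lower bound. When subgroup probabilities may be as small as $n^{-a}$, there is a sharp transition at $a=1/2$. Below it, prognostic effects and subgroup probabilities can be estimated consistently in polynomial time. Above it, even constant accuracy is NP-hard, on well-conditioned designs for which the variational posterior is consistent.

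*Key words and phrases:* Computational complexity, non-convex optimization, overlap, subgroup analysis, variational Bayes.

## 1. Introduction

Structured mixture models describe a treatment that acts differently on two latent subgroups (Shen and He, 2015). Prognostic covariates shift the response of every subject, and predictive covariates determine the chance of belonging to each subgroup. In this and related mixtures, sparse estimation has been justified for the global maximizer of a penalized likelihood (Städler et al., 2010), for the exact spike-and-slab posterior (Zhang et al., 2025), and for its best variational Bayes (VB) approximation (Zhang and Shen, 2025).

None of these objects is known to be efficiently computable. Zhang and Shen (2025) prove contraction and selection consistency for the global maximizer of the evidence lower bound (ELBO). What they compute is a local optimum from a heuristic initial value, and they note its sensitivity to that choice. In a randomized trial, the controls can supply a preliminary estimate of the prognostic effects. However, their conditions do not require randomization, and their warfarin study is observational. In such data, a prognostic effect can imitate or cancel a subgroup effect.

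Existing computational theory does not settle the matter. Standard analyses of the EM algorithm assume a good initial value (Yi and Caramanis, 2015; Balakrishnan et al., 2017). Global guarantees for mixtures of experts rely on a specified covariate distribution (Makkuva et al., 2019) or on separation conditions (Candocia et al., 2026). For mixtures of sparse regressions, there is evidence that efficient methods need a sample size quadratic in the sparsity (Brennan and Bresler, 2020). Even in linear regression, recent guarantees for computed variational posteriors assume that the optimization gap is small (Huang et al., 2026; Li et al., 2026).

In this paper, we establish two results. First, with bounded parameters and sparse eigenvalue conditions, the guarantees known for the variational optimizer can be attained in polynomial time. The design and treatment assignment are otherwise arbitrary, the noise variance is unknown, and any fixed difference between the treatment effects suffices. Second, we locate the point at which tractability ends. If the subgroup probabilities stay at distance $n^{-a}$ from zero and one, consistent estimation is possible in polynomial time for $a<1/2$ and is NP-hard for $a>1/2$. To our knowledge, neither result was previously available.

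Several ingredients have earlier sources. Unbiased correction for Gaussian noise is classical (Stefanski, 1989), and our variance estimator adapts the smallest-root principle of Lindsay (1989). The analysis of penalized stationary points follows Loh and Wainwright (2015). Diakonikolas et al. (2020) design a non-convex loss with accurate stationary points for classification with label noise. The lifting in Section 4.3 is that of Chen et al. (2014), who study random designs with labels unrelated to the covariates. Yi et al. (2014) prove NP-hardness of noiseless mixed regression with unrestricted labels. The double-well loss, its analysis through overlap, and the matching threshold in the noisy logistic-normal model are the contributions of this paper.

Section 2 describes the model, Section 3 states the results, and Section 4 gives the algorithms. Section 5 discusses limitations. All proofs are in the supplementary materials that follow.

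## 2. Problem Setup

### 2.1 Structured mixture model

The covariates $z_i\in\mathbb R^{p_Z}$, $x_i\in\mathbb R^{p_X}$ and treatments $t_i\in\{0,1\}$ are fixed, and $p=p_Z+p_X$. We observe

$$y_i=z_i^T\beta_0+t_i\alpha_{0k_i}+\sigma_0\varepsilon_i,\qquad i=1,\dots,n. \tag{2.1}$$

The labels $k_i\in\{1,2\}$ and errors $\varepsilon_i\sim N(0,1)$ are all independent, and $P(k_i=1)=\pi_i$. The structured mixture model specifies

$$\pi_i=\{1+\exp(-x_i^T\gamma_0)\}^{-1}. \tag{2.2}$$

Our bounds for $(\beta_0,\alpha_0,\sigma_0)$ do not use (2.2). For $\alpha=(\alpha_1,\alpha_2)$, write $\bar\alpha=(\alpha_1+\alpha_2)/2$ and $d=(\alpha_1-\alpha_2)/2$.

### 2.2 Variational Bayesian approximation

In statements about the ELBO, we assume (2.2), take $\sigma_0=1$ as known, and write $\theta=(\beta,\gamma,\alpha)$. Under the prior $\Pi$, all coordinates are independent. Those of $(\beta,\gamma)$ follow $(1-p^{-1})\delta_0+p^{-1}N(0,\tau^2)$, and $\alpha_k\sim N(0,1)$. We allow $1\le\tau^2\le(np)^K$ for a constant $K$.

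Let $\ell_n$ be the log-likelihood. Let $\mathcal Q$ be the family of product distributions with Gaussian spike-and-slab factors for $(\beta,\gamma)$ and Gaussian factors for $\alpha$. The VB posterior $Q^*$ of Zhang and Shen (2025) maximizes over $\mathcal Q$ the ELBO

$$\mathcal L(Q)=\mathbb E_Q\,\ell_n(\theta)-\mathrm{KL}(Q\,\|\,\Pi).$$

## 3. Polynomial-time Model Selection and Estimation

### 3.1 Notations and conditions

Write $\mathbb P_n$ for the average over $i$, and set

$$\lambda=\sqrt{\log(np)/n},\qquad G(x)=\min(x^2,1),\qquad w_i=1-t_i+t_i\pi_i(1-\pi_i).$$

Let $S_0$ be the support of $(\beta_0,\gamma_0)$, or of $\beta_0$ when (2.2) is not assumed, and let $s=\max(|S_0|,1)$. Fix $K\ge1$. The positive constants $C$ and $\kappa$, and those implicit in $\lesssim$, depend only on $K$. A matrix $A$ is *regular up to size $m$* if the eigenvalues of $A_S^TA_S/n$ lie in $[1/K,K]$ whenever $|S|\le m$. Let $\tilde Z$ have rows $\tilde z_i=(z_i,t_i)$, and let $\tilde X$ have rows $t_ix_i$.

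**Condition 1** (Parameters). *(i) All covariates lie in $[-1,1]$. (ii) For a known $R\in[1,n]$, $\|\beta_0\|_1\le R$, and $\|\gamma_0\|_1\le R$ under (2.2). (iii) $\sigma_0\in[1/K,K]$, and $\alpha_0$ belongs to $\mathcal A=\{\alpha\in[-K,K]^2:\alpha_1-\alpha_2\ge1/K\}$. (iv) $\mathbb P_nt_i\pi_i\ge1/K$ and $\mathbb P_nt_i(1-\pi_i)\ge1/K$.*

Parts (iii) and (iv) say that two distinct subgroups are present among the treated. The radius $R$ may grow with $n$.

**Condition 2** (Overlap $c\in(0,1]$). *For all $\|v\|_1\le2R$ and $u\in\mathbb R$,*

$$\mathbb P_nw_iG(z_i^Tv+t_iu)\ge c\,G(\|v\|_2)-K\lambda(\|v\|_1+|u|+\lambda), \tag{3.1}$$

$$\mathbb P_n(z_i^Tv)^2\le K\|v\|_2^2+K\lambda\|v\|_1. \tag{3.2}$$

Inequality (3.1) is a restricted eigenvalue condition with weights. A control counts fully, and a treated subject counts according to the uncertainty of its label.

**Condition 3** (Predictive design). *Model (2.2) holds, and for all $\|v\|_1\le2R$,*

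$$\mathbb P_nt_iw_iG(x_i^Tv)\ge G(\|v\|_2)/K-K\lambda(\|v\|_1+\lambda),\qquad \mathbb P_nt_i(x_i^Tv)^2\le K\|v\|_2^2+K\lambda\|v\|_1 .$$

**Lemma 1.** *Assume Condition 1(i). If $\tilde Z$ is regular up to size $\lceil5R/\lambda\rceil$, then Condition 2 holds with $c=\min_iw_i/(25KR^2)$. If $\tilde X$ is regular up to that size, the inequalities in Condition 3 hold with this $c$ in place of $1/K$.*

For fixed $R$, model (2.2) gives $\min_iw_i\ge e^{-R}/4$. Constant overlap is therefore automatic for bounded parameters and sparse eigenvalue bounds of the type used by Zhang and Shen (2025). We center the parameter ball at zero rather than at the unknown truth. We also restrict the predictive design to treated subjects, since controls carry no information on $\gamma_0$.

**Remark 1.** For independent and identically distributed subjects, Lemma S1 yields (3.1), with probability tending to one and a large enough $K$, whenever $\mathbb E\,wG(z^Tv+tu)\ge cG(\|v\|_2)$. For example, if $P(t=0\mid z)\ge\kappa$ and $\mathbb EG(z^Tv)\ge\kappa G(\|v\|_2)$, then $c=\kappa^2$ for any subgroup mechanism. This includes subgroups defined by deterministic splitting rules.

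### 3.2 Guarantees under constant overlap

**Theorem 1.** *Assume Conditions 1 and 2 with $c\ge1/K$, $R\le K\sqrt s$, and $s\log(np)=o(n)$. Algorithm 1 with Step 1 uses only the data, $K$, and $R$, and runs in time polynomial in $(n,p)$. With probability tending to one,*

$$\|\hat\beta-\beta_0\|_2+\|\hat\alpha-\alpha_0\|_2+|\hat\sigma^2-\sigma_0^2|\lesssim\sqrt{s\log(np)/n}.$$

*Under Condition 3, the same bound holds for $\|\hat\gamma-\gamma_0\|_2$.*

This is the usual rate for sparse linear regression, as if the labels were observed. The treatment effects may differ by any fixed fraction of the noise level, and no relation between $s^2$ and $n$ is imposed.

**Theorem 2.** *Assume the conditions of Theorem 1, Condition 3, and $\sigma_0=1$. With probability tending to one, the distribution $\hat Q\in\mathcal Q$ returned by Algorithm 1 is supported on one model $\hat S$, and*

$$|\hat S|\lesssim s,\qquad \mathbb E_{\hat Q}\|\theta-\theta_0\|_2^2\lesssim\frac{s\log(np)}n,\qquad \sup_{Q\in\mathcal Q}\mathcal L(Q)-\mathcal L(\hat Q)\lesssim s\log(np).$$

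*If also $\min_{j\in S_0}|\theta_{0j}|\ge C\sqrt{s\log(np)/n}$ for a sufficiently large $C$, then $\hat S=S_0$ with probability tending to one.*

Thus a computable distribution has the model size, contraction, and selection properties that Zhang and Shen (2025) establish for $Q^*$. The bound on its optimization gap is a conclusion rather than an assumption.

### 3.3 Extension to vanishing overlap

As the subgroup boundary sharpens, $c$ may tend to zero. A different first step handles this case.

**Theorem 3.** *Assume Conditions 1 and 2, and suppose that $\delta_n=(R^4\lambda/c)^{1/2}\to0$. With probability tending to one, Algorithm 1 with Step 1′ runs in polynomial time and satisfies*

$$\|\hat\beta-\beta_0\|_2+\|\hat\alpha-\alpha_0\|_2+|\hat\sigma^2-\sigma_0^2|\lesssim\delta_n .$$

*Under (2.2), the fitted probabilities also satisfy $\mathbb P_nt_i(\hat\pi_i-\pi_i)^2\lesssim R\delta_n$.*

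The algorithm does not need to know $c$. Apart from factors involving $R$ and $\log(np)$, it succeeds whenever $c\gg n^{-1/2}$. We next show that this exponent cannot be improved.

### 3.4 The computational threshold

For $a>0$ and $\epsilon\in(0,1)$, let $\mathcal P(a,\epsilon)$ consist of the models (2.1)–(2.2) with $\sigma_0=1$ such that:

- Condition 1 holds with $R=n^\epsilon$, and both $s$ and $\log p$ are at most $n^\epsilon$;
- $\tilde Z$ and $\tilde X$ are regular up to size $n^{3/4}$, and $\min_{j\in S_0}|\theta_{0j}|\ge n^{-\epsilon}$;
- $\pi_i(1-\pi_i)\ge n^{-a}$ for every treated subject.

Consider four tasks:

- **(T1)** Find the support of $\beta_0$.
- **(T2)** Find $\hat\beta$ with $\|\hat\beta-\beta_0\|_2\le1/4$.
- **(T3)** Find $\hat\pi$ with $\mathbb P_nt_i(\hat\pi_i-\pi_i)^2\le1/100$.
- **(T4)** Find $Q\in\mathcal Q$ with $\mathcal L(Q)\ge\sup_{\mathcal Q}\mathcal L-n^{1-\epsilon}$.

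**Theorem 4.** *Let $K$ exceed a suitable absolute constant.*

*(i) If $a<1/2$ and $\epsilon<(1/2-a)/9$, a polynomial-time algorithm solves (T1)–(T3) with probability tending to one, uniformly over $\mathcal P(a,\epsilon)$. Its errors in (T2) and (T3) tend to zero.*

*(ii) If $a>1/2$, then for every $\epsilon\in(0,1)$ there is a subfamily of $\mathcal P(a,\epsilon)$ with both of the following properties.*

*(a) The VB posterior $Q^*$ and the exact posterior are consistent for $\beta_0$ in Euclidean norm. One draw from either suffices to solve (T1)–(T3) with probability tending to one.*

*(b) Unless $\mathrm{NP}=\mathrm{RP}$, none of (T1)–(T4) can be solved throughout the subfamily, with probability at least $2/3$ for all large $n$, by a randomized polynomial-time algorithm. This holds even if $\alpha_0$ is known.*

In the hard instances, $p$ is much smaller than $n$, the full Gram matrices are well conditioned, and the two subgroups have equal expected size. The difficulty therefore comes neither from collinearity nor from rare subgroups. Part (ii) also applies to MCMC, since an efficient approximate posterior sampler would solve (T2).

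## 4. Numerical Algorithm

### 4.1 Noise correction

Let $\nu^2=K^2+1$, and let $\varsigma\in[0,K^2]$ be a trial variance. For the functions $f$ used below, we define $f^\varsigma$ so that $\mathbb Ef^\varsigma(x+\sqrt\varsigma\,\varepsilon)=f(x)$ for $\varepsilon\sim N(0,1)$. The definition extends linearly from the following rules and their translates:

$$\Phi(x/\nu)\mapsto\Phi\Big(\frac x{\sqrt{\nu^2-\varsigma}}\Big),\qquad e^{-x^2/(2b)}\mapsto\sqrt{\frac b{b-\varsigma}}\,e^{-x^2/\{2(b-\varsigma)\}}\ \ (b\ge\nu^2),\qquad x^j\mapsto\mathbb E(x+\mathrm i\sqrt\varsigma\,\varepsilon)^j .$$

Here $\Phi$ is the standard normal distribution function, and the last expression is a Hermite polynomial. If $g=\sigma_0^2-\varsigma\ge0$, then

$$\mathbb Ef^\varsigma(x+\sigma_0\varepsilon)=\mathbb Ef(x+\sqrt g\,\varepsilon). \tag{4.1}$$

To compare candidate fits, put

$$D_\alpha(x)=\big\{e^{-(x-\bar\alpha)^2/(4\nu^2)}-e^{-d^2/(4\nu^2)}\big\}^2,\qquad D(x)=1-e^{-x^2/(2\nu^2)},$$

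$$\mathcal C_n(\beta,\alpha,\varsigma)=\mathbb P_n\big\{t_iD_\alpha^\varsigma(y_i-z_i^T\beta)+(1-t_i)D^\varsigma(y_i-z_i^T\beta)\big\}.$$

The function $D_\alpha$ vanishes exactly at $\alpha_1$ and $\alpha_2$.

### 4.2 A double-well loss

For $M\ge0$, define

$$S_M(x)=\Phi\Big(\frac{x-M}\nu\Big)-\Phi\Big(\frac{-x-M}\nu\Big),\qquad \Psi_d(x)=\frac{S_M(x)}{S_M(d)}-\frac{S(x)}{S(d)},$$

where $S(x)=2\Phi(x/\nu)-1$ is the case $M=0$. Set $\psi_i(x)=\Psi_d^\varsigma(x-\bar\alpha)$ for treated subjects and $\psi_i(x)=MS^\varsigma(x)$ for controls. The loss is

$$L_{\alpha,\varsigma}(\beta)=\mathbb P_n\int_0^{y_i-z_i^T\beta}\psi_i(x)\,dx .$$

For large $M$, the integral of $\Psi_d$ has wells at $\pm d$, a low barrier between them, and steep outer walls. A wrong $\beta$ may move one subgroup into the other subgroup's well. It then pushes the other subgroup against a wall, and the restoring force there dominates.

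We call $\hat x$ *stationary* for $f(x)+A\lambda\|x\|_1$ on a convex set $\mathcal D$ if

$$\langle\nabla f(\hat x),\hat x-x\rangle+A\lambda(\|\hat x\|_1-\|x\|_1)\le\lambda^2\quad\text{for all }x\in\mathcal D. \tag{4.2}$$

Let $\mathcal A_n\subset\mathcal A$ be a $\lambda$-net with $O(\lambda^{-2})$ points, and let $\mathcal V_n=\{0,\lambda,2\lambda,\dots\}\cap[0,K^2]$. The constants $M,A_1,\dots,A_6$ are chosen sufficiently large, in this order, as functions of $K$.

**Proposition 1.** *Under the conditions of Theorem 1, the following holds with probability tending to one. For every $(\alpha,\varsigma)\in\mathcal A_n\times\mathcal V_n$ with $\varsigma\le\sigma_0^2$, every stationary point $\beta_0+v$ of $L_{\alpha,\varsigma}+A_1\lambda\|\cdot\|_1$ on $\{\|\beta\|_1\le R\}$ satisfies*

$$G(\|v\|_2)+\lambda\|v\|_1\lesssim\lambda\|v_{S_0}\|_1+\lambda^2+\zeta^2,\qquad \zeta=\|\alpha-\alpha_0\|_2+\sigma_0^2-\varsigma .$$

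*In particular, $\|v\|_2\lesssim\sqrt s\lambda$ whenever $\zeta\lesssim\sqrt s\lambda$.*

### 4.3 A lifted criterion

For $b=(\beta,b_t)$ and a square matrix $U$, define

$$q_i(x)=\begin{cases}x^2-2x\,\tilde z_i^Tb+\tilde z_i^TU\tilde z_i,&t_i=1,\\ x-z_i^T\beta,&t_i=0,\end{cases}\qquad F_n(b,U;\varsigma)=\mathbb P_n(q_i^2)^\varsigma(y_i).$$

The domain is $\|\beta\|_1\le R$, $|b_t|\le K$, and $\sum_{j,l}|U_{jl}|\le2(R+K)^2$. The criterion is quadratic in $(b,U)$, but it need not be convex.

### 4.4 Implementation details

---

**Algorithm 1** Initialization-free fitting of structured mixture models

**Step 1** (constant overlap).

1. For each $(\alpha,\varsigma)\in\mathcal A_n\times\mathcal V_n$, find a stationary point $\hat\beta_{\alpha,\varsigma}$ as in Proposition 1.
2. Let $\hat\sigma^2$ be the smallest $\varsigma$ with $\min_\alpha\mathcal C_n(\hat\beta_{\alpha,\varsigma},\alpha,\varsigma)\le A_2R\lambda$.
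3. Let $\hat\alpha$ minimize $\mathcal C_n(\hat\beta_{\alpha,\hat\sigma^2},\alpha,\hat\sigma^2)+A_3\lambda\|\hat\beta_{\alpha,\hat\sigma^2}\|_1$ over $\mathcal A_n$. Set $\hat\beta=\hat\beta_{\hat\alpha,\hat\sigma^2}$.

**Step 1′** (alternative for vanishing overlap).

1. For each $\varsigma\in\mathcal V_n$, find a stationary point of $F_n(\cdot\,;\varsigma)$, without penalty.
2. Let $\hat\sigma^2$ be the smallest $\varsigma$ at which the value attained is at most $A_4R^4\lambda$. Take $\hat\beta$ from that stationary point.
3. Let $\hat\alpha$ minimize $\mathcal C_n(\hat\beta,\alpha,\hat\sigma^2)$ over $\mathcal A_n$.

**Step 2.** With $(\bar\alpha,d)$ computed from $\hat\alpha$, form the pseudo-labels

$$\rho_i=\frac12+\frac{S^{\hat\sigma^2}(y_i-z_i^T\hat\beta-\bar\alpha)}{2S(d)}.$$

On $\{\|\gamma\|_1\le R\}$, find a stationary point $\hat\gamma$ of the convex function

$$\mathbb P_nt_i\{\log(1+e^{x_i^T\gamma})-\rho_ix_i^T\gamma\}+A_5\lambda\|\gamma\|_1.$$

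Compute $\hat\pi_i$ from $\hat\gamma$ by (2.2).

**Step 3.** Discard the entries of $(\hat\beta,\hat\gamma)$ of magnitude at most $\lambda$. Let $\hat s$ be the larger of one and the number remaining. Then discard as many of the smallest remaining entries as possible, subject to their joint Euclidean norm being at most $A_6\sqrt{\hat s}\lambda$. The survivors form $\hat S$. Let $\hat Q$ have factors $N(\hat\theta_j,1/n)$ on $\hat S$ and on $\alpha$, and $\delta_0$ elsewhere.

---

If no trial variance passes its test, the output is arbitrary. Stationary points are found by conditional gradient steps from any feasible point. Section S1 bounds the number of steps.

## 5. Discussion

Uncertainty in subgroup membership has a computational benefit. Like a control arm, it shows comparable subjects under two different shifts, and this separates prognostic effects from subgroup effects. The benefit persists until the minority component has probability of order $n^{-1/2}$, where it disappears into the noise.

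The results have limits. Hardness is a worst-case statement over designs, and the boundary $a=1/2$ is not covered. Under vanishing overlap, we claim neither an optimal rate nor recovery of the predictive support. The constants in our algorithms may be large, and we have not studied their finite-sample performance or the convergence of coordinate ascent on the ELBO. Finally, the noise correction uses Gaussian errors with a common variance.

## Supplementary Materials

"With high probability" means with probability tending to one. Standard concentration, symmetrization, and contraction inequalities are used as in Boucheron et al. (2013). Throughout, we write

$$r=\sqrt s\lambda,\quad v=\beta-\beta_0,\quad h_i=-z_i^Tv,\quad\Delta=\alpha-\alpha_0,\quad g=\sigma_0^2-\varsigma,\quad e_i=y_i-z_i^T\beta_0 .$$

Let $(\alpha^*,\varsigma^*)$ be a grid point with $\|\alpha^*-\alpha_0\|_2\le\lambda$ and $0\le\sigma_0^2-\varsigma^*\le\lambda$. We repeatedly use $G(x+y)\le2G(x)+2G(y)$, the bound $\|\beta\|_1-\|\beta_0\|_1\ge\|v\|_1-2\|v_{S_0}\|_1$, and the following consequence of (3.2):

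$$\mathbb P_nG(h_i)\le KG(\|v\|_2)+K\lambda\|v\|_1. \tag{S.1}$$

### S1. Preliminary results

**Proof of Lemma 1.** We use Maurey's sampling argument, as in Oliveira (2016). Let $m=\lceil5R/\lambda\rceil$. Given $b\ne0$, let $V$ be the average of $m$ independent vectors, each equal to $\|b\|_1\mathrm{sign}(b_j)$ times the $j$th unit vector with probability $|b_j|/\|b\|_1$. Then $V$ is $m$-sparse and has mean $b$. Both $\mathbb E\|V-b\|_2^2$ and $\mathrm{var}(\tilde z_i^TV)$ are at most $\|b\|_1^2/m$. Applying regularity to $V$ and taking expectations gives

$$\|b\|_2^2/K-\|b\|_1^2/m\le\mathbb P_n(\tilde z_i^Tb)^2\le K\|b\|_2^2+K\|b\|_1^2/m .$$

For $b=(v,u)$ with $|u|\le3R$, we have $\|b\|_1^2/m\le\lambda\|b\|_1$ and $G(\tilde z_i^Tb)\ge(\tilde z_i^Tb)^2/(25R^2)$. This gives (3.2), and (3.1) for such $u$. For $|u|>3R$, every treated subject has $G(\tilde z_i^Tb)=1$, and $\mathbb P_nt_i\ge1/K$ by regularity, so (3.1) again holds. The argument for $\tilde X$ is the same. ∎

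**Running time.** Suppose that (4.2) fails at $\hat x$, and let its left side attain its maximum $\Gamma>\lambda^2$ at $x$. On each $\ell_1$ ball, a maximizer is zero or a vertex, and is read off from the gradient. Let $\Lambda$ bound the second derivative of $f$ along chords of $\mathcal D$ parametrized by $[0,1]$. Moving a fraction $\min(1,\Gamma/\Lambda)$ of the way to $x$ lowers the objective by at least $\min(\Gamma,\Gamma^2/\Lambda)/2$.

In Steps 1 and 2, $\Lambda\lesssim R^2$ and the objective has range $O(R)$, so $O(R^3\lambda^{-4})$ iterations suffice. In Step 1′, both quantities are polynomial in $R$ and $\max_i|y_i|$, and the latter is at most $2n$ with high probability. Each iteration costs $O(np^2)$ or less, and the grid has $O(n^{3/2})$ points.

**Lemma S1.** *Let $(z_i,f_i)$ be independent, where $z_i\in[-1,1]^{p+1}$ and $f_i$ is a random $L_i$-Lipschitz function with $|f_i(h)|\le C|h|$ and $\mathbb EL_i^2\le C$. With probability at least $1-n^{-3}$,*

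$$\big|\mathbb P_n\{f_i(z_i^Tv)-\mathbb Ef_i(z_i^Tv)\}\big|\lesssim\lambda(\|v\|_1+\lambda)\quad\text{for all }\|v\|_1\le5R .$$

*Proof.* Consider the supremum over $\|v\|_1\le\varrho$. By symmetrization and contraction, its mean is at most $4\varrho\,\mathbb E\|\mathbb P_n\xi_iL_iz_i\|_\infty\lesssim\varrho\lambda$, where the $\xi_i$ are random signs. The summands are bounded by $C\varrho$. By the bounded differences inequality, the supremum is therefore $O(\varrho\lambda)$ except with probability $n^{-5}$. Take a union bound over the $O(\log n)$ radii $\varrho=2^j\lambda$. ∎

For the next lemma, write $\mathcal C=\mathbb E\,\mathcal C_n$, $\mathcal C_0=\mathcal C(\beta,\alpha,\sigma_0^2)$, and $J^2=\mathbb P_nG(h_i)+\|\Delta\|_2^2$.

**Lemma S2.** *Assume Condition 1. Let $\|\beta\|_1\le R$, $\alpha\in\mathcal A$, $0\le\varsigma\le\sigma_0^2$, and $u=\bar\alpha_0-\bar\alpha$.*

*(a) $\mathbb P_nw_iG(h_i+t_iu)\lesssim\mathcal C_0\lesssim J^2$, and $\|\Delta\|_2^2\lesssim\mathcal C_0+\mathbb P_nG(h_i)$.*

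*(b) $g\lesssim\mathcal C(\beta,\alpha,\varsigma)\lesssim J^2+g$.*

*(c) With high probability, uniformly over such $\beta$ and such grid points $(\alpha,\varsigma)$, we have $|\mathcal C_n-\mathcal C|\lesssim R\lambda$ and*

$$|\mathcal C_n(\beta,\alpha,\varsigma)-\mathcal C_n(\beta_0,\alpha_0,\varsigma)-\mathcal C_0|\lesssim\lambda(\|v\|_1+\lambda)+(\lambda+g)J .$$

*Proof.* (a) Let $\operatorname{dist}(x)=\big||x-\bar\alpha|-d\big|$ be the distance from $x$ to $\{\alpha_1,\alpha_2\}$. Since $d\in[1/(2K),K]$, we have $D_\alpha(x)\asymp G(\operatorname{dist}(x))$ and $D(x)\asymp G(x)$. A control contributes $D(h_i)$ to $\mathcal C_0$, and a treated subject contributes

$$\pi_iD_\alpha(h_i+\alpha_{01})+(1-\pi_i)D_\alpha(h_i+\alpha_{02}).$$

The upper bound follows. The two distances involved here differ by

$$\big||h_i+u+d_0|-|h_i+u-d_0|\big|=2\min(|h_i+u|,d_0).$$

Hence the treated contribution is at least $\kappa\pi_i(1-\pi_i)G(h_i+u)$, which gives the lower bound.

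Next, $G(\operatorname{dist}(\alpha_{0k}))\lesssim D_\alpha(h_i+\alpha_{0k})+G(h_i)$. Average this with weights $t_i\pi_i$ for $k=1$ and $t_i(1-\pi_i)$ for $k=2$. Condition 1(iv) gives

$$\sum_kG(\operatorname{dist}(\alpha_{0k}))\lesssim\mathcal C_0+\mathbb P_nG(h_i).$$

If both distances are below $1/(2K)$, the ordering in $\mathcal A$ forces $\operatorname{dist}(\alpha_{0k})=|\Delta_k|$. Otherwise the left side is at least $1/(4K^2)$, while $\|\Delta\|_2^2\le8K^2$. In both cases the last claim follows.

(b) By (4.1), $\mathcal C$ is obtained from $\mathcal C_0$ by adding $\sqrt g\,\varepsilon$ to each argument. The perturbed argument falls within $\sqrt g/4$ of a given two-point set with probability less than $1/2$. This gives the lower bound. The upper bound follows from

$$\mathbb Ef(x+\sqrt g\,\varepsilon)-f(x)=\frac12\int_0^g\mathbb Ef''(x+\sqrt b\,\varepsilon)\,db. \tag{S.2}$$

(c) The functions $D_\alpha''$ and $D''$ are bounded and Lipschitz in $(x,\alpha)$. Thus (S.2) gives

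$$|\mathcal C(\beta,\alpha,\varsigma)-\mathcal C(\beta_0,\alpha_0,\varsigma)-\mathcal C_0|\lesssim gJ.$$

It remains to bound $\mathcal C_n-\mathcal C$. By Lemma S1, it changes by $O\{\lambda(\|v\|_1+\lambda)\}$ when $\beta$ is replaced by $\beta_0$. By Hoeffding's inequality, it then changes by $O(\lambda\|\Delta\|_2)$ when $\alpha$ is replaced by $\alpha_0$, and its value at $(\beta_0,\alpha_0)$ is $O(\lambda)$. A union bound over the grid completes the proof. ∎

### S2. Proofs under constant overlap

We first record an implication that is used twice. Suppose that $N^2\ge G(\|v\|_2)$. Then

$$N^2+\lambda\|v\|_1\lesssim\lambda\|v_{S_0}\|_1+r^2\quad\Longrightarrow\quad N^2+\|v\|_2^2+\lambda\|v\|_1\lesssim r^2. \tag{S.3}$$

Indeed, $\lambda\|v_{S_0}\|_1\le2R\lambda\le2Kr\to0$, so $\|v\|_2\le N<1$ for large $n$. Hence $\lambda\|v_{S_0}\|_1\le rN$, and the conclusion follows.

**Proof of Proposition 1.** *Shape of the wells.* Both $S_M$ and $S$ are odd and increasing, and $S$ is concave on $[0,\infty)$. Let $\phi=\Phi'$. Since $y\phi(y)$ decreases for $y\ge1$, the function $S_M$ is convex on $[0,M-\nu]$. Take $M\ge K+1+\nu$. For $0\le x\le d$, we obtain

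$$0\le S_M(x)/S_M(d)\le x/d\le S(x)/S(d)\le1,$$

so $-1\le\Psi_d\le0$ on $[0,d]$.

Mills' inequality gives $S_M'(d)/S_M(d)\ge(M-d)/\nu^2$. For $h\ge0$, convexity and monotonicity then yield

$$\frac{S_M(d+h)}{S_M(d)}\ge1+\frac{M-d}{\nu^2}\min(h,1),\qquad\text{while}\qquad \frac{S(d+h)}{S(d)}\le1+C\min(h,1).$$

For large $M$, it follows that $h\Psi_d(h+d)\ge\kappa MG(h)$ for $h\ge0$.

For $h\ge0$, the product $h\Psi_d(h-d)$ can be negative only when $d<h<2d$. There it is at least $-2d\ge-8K^3G(h)$. By oddness, for all $h\in\mathbb R$ and $\pi\in[0,1]$,

$$h\{\pi\Psi_d(h+d)+(1-\pi)\Psi_d(h-d)\}\ge\{\kappa M\pi(1-\pi)-8K^3\}G(h). \tag{S.4}$$

For controls, $hMS(h)\ge\kappa MG(h)$. Here $\kappa$ does not depend on $M$. We fix $M$ so large that $\kappa M/K\ge1+K(8K^3+1)$.

*Expected score.* By (4.1), $\mathbb E\psi_i(h+e_i)$ differs from the expressions above only through shifts of size at most $\|\Delta\|_2$ and convolution with $N(0,g)$. The derivatives of $\Psi_d$ and $S$ have Gaussian tails, so the difference is at most $C\zeta e^{-h^2/C}$. Multiplied by $|h|$, it is at most $G(h)+C\zeta^2$. Therefore

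$$h\,\mathbb E\psi_i(h+e_i)\ge(\kappa Mw_i-8K^3-1)G(h)-C\zeta^2 .$$

Average over $i$, and apply (3.1) with $u=0$ together with (S.1). Our choice of $M$ gives

$$\mathbb P_nh_i\,\mathbb E\psi_i(h_i+e_i)\ge G(\|v\|_2)-C(\lambda\|v\|_1+\lambda^2+\zeta^2).$$

*Stationary points.* The function $h\mapsto h\psi_i(h+e_i)$ is bounded by $C|h|$ and is $C(1+|e_i|)$-Lipschitz. By Lemma S1 and a union bound over the grid, the last lower bound also holds for

$$\mathbb P_nh_i\psi_i(h_i+e_i)=\langle\nabla L_{\alpha,\varsigma}(\beta),v\rangle,$$

uniformly in $\beta$ and with a larger $C$. Taking $x=\beta_0$ in (4.2) gives

$$G(\|v\|_2)+(A_1-C)\lambda\|v\|_1\le2A_1\lambda\|v_{S_0}\|_1+(C+1)(\lambda^2+\zeta^2).$$

Choose $A_1\ge C+1$. The final claim follows from (S.3). ∎

**Proof of Theorem 1.** *Variance.* At $(\alpha^*,\varsigma^*)$, Proposition 1 and (S.1) give $J^2\lesssim R\lambda$. By Lemma S2(b,c), $\varsigma^*$ passes the test in Step 1 when $A_2$ is large. Hence $\hat\sigma^2\le\varsigma^*\le\sigma_0^2$. The lower bound in Lemma S2(b), applied to the candidate that passes at $\hat\sigma^2$, gives

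$$0\le\sigma_0^2-\hat\sigma^2\lesssim R\lambda\lesssim r.$$

*Prognostic and treatment effects.* Define

$$W(\beta,\alpha)=\mathcal C_n(\beta,\alpha,\hat\sigma^2)-\mathcal C_n(\beta_0,\alpha_0,\hat\sigma^2)+A_3\lambda(\|\beta\|_1-\|\beta_0\|_1).$$

The candidate at $(\alpha^*,\hat\sigma^2)$ has $\zeta\lesssim r$. By Proposition 1, (S.3), and (S.1), it satisfies $J^2+\lambda\|v\|_1\lesssim r^2$. Lemma S2(a,c) shows that its value of $W$ is $O(r^2)$. By the selection rule, $W(\hat\beta,\hat\alpha)\lesssim r^2$.

For the selected pair, put $N^2=G(\|v\|_2)+\|\Delta\|_2^2$. Lemma S2(a), (3.1), and (S.1) give

$$N^2\lesssim\mathcal C_0+\lambda(\|v\|_1+N+\lambda),\qquad J^2\lesssim N^2+\lambda\|v\|_1 .$$

Lemma S2(c) and Young's inequality now yield

$$W(\hat\beta,\hat\alpha)\ge\kappa N^2-C(\lambda\|v\|_1+r^2)+A_3\lambda(\|v\|_1-2\|v_{S_0}\|_1),$$

where $C$ does not depend on $A_3$. Taking $A_3\ge C+1$ and applying (S.3), we obtain

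$$\|\hat\beta-\beta_0\|_2^2+\|\hat\alpha-\alpha_0\|_2^2+\lambda\|\hat\beta-\beta_0\|_1\lesssim r^2. \tag{S.5}$$

*Predictive effects.* Let $\rho_i^0$ be the pseudo-label computed from the true parameters. For treated subjects, these variables are independent and bounded, and they have means $\pi_i$ by (4.1). Thus $\|\mathbb P_nt_i(\rho_i^0-\pi_i)x_i\|_\infty\lesssim\lambda$ with high probability. The pseudo-label is also bounded and Lipschitz in its arguments, so

$$\eta^2:=\mathbb P_nt_i(\rho_i-\rho_i^0)^2\lesssim J^2+(\sigma_0^2-\hat\sigma^2)^2. \tag{S.6}$$

In the present setting, this gives $\eta\lesssim r$.

Let $B(b)$ be the average over $i$ of $t_i$ times the Bernoulli KL divergence from $\pi_i$ to the probability given by $\gamma_0+b$. Suppose that the objective of Step 2 at $\gamma_0+b$ exceeds its value at $\gamma_0$ by at most $\lambda^2$. Then

$$B(b)+A_5\lambda(\|b\|_1-2\|b_{S_0}\|_1)\le C\lambda\|b\|_1+\eta\{\mathbb P_nt_i(x_i^Tb)^2\}^{1/2}+\lambda^2. \tag{S.7}$$

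By convexity, this applies to $\hat b=\hat\gamma-\gamma_0$ and to $b=\hat b/\max(1,\|\hat b\|_2)$.

The second derivative of $\log(1+e^x)$ changes by a factor of at most $e^{|h|}$ under a shift $h$. Hence $B(b)\ge\mathbb P_nt_iw_iG(x_i^Tb)/3$. For large $A_5$, Condition 3 and (S.7) give

$$\|b\|_2^2+\lambda\|b\|_1\lesssim r\|b\|_2+r^2.$$

Thus $\|b\|_2\lesssim r\to0$, which forces $b=\hat b$. We conclude that

$$\|\hat\gamma-\gamma_0\|_2^2+\lambda\|\hat\gamma-\gamma_0\|_1\lesssim r^2. \tag{S.8}$$

∎

**Proof of Theorem 2.** By (S.5) and (S.8), only $O(s)$ inactive entries exceed $\lambda$, so $|\hat S|\le\hat s\lesssim s$. Each deletion in Step 3 increases the Euclidean error by $O(r)$. The mean of $\hat Q$ therefore has Euclidean error $O(r)$ and, being $O(s)$-sparse, $\ell_1$ error $O(s\lambda)$. The total variance is $O(s/n)$. This proves the first two bounds.

Under the beta-min condition, every active entry survives the first deletion, so $\hat s\ge s$. For large $A_6$, the inactive entries have joint norm at most $A_6\sqrt{\hat s}\lambda$. For large $C$, each active entry exceeds this level. Hence $\hat S=S_0$.

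For the ELBO, note that a log-sum-exp of functions whose Hessians are bounded below has a Hessian with the same lower bound. Consequently,

$$\ell_n(\theta)\ge\ell_n(\theta_0)+\nabla\ell_n(\theta_0)^T(\theta-\theta_0)-Cn\,\mathbb P_n\big[h_i^2+\|\Delta\|_2^2+t_i\{x_i^T(\gamma-\gamma_0)\}^2\big]. \tag{S.9}$$

The scores are centered and sub-Gaussian, so $\|\nabla\ell_n(\theta_0)\|_\infty\lesssim n\lambda$ with high probability. The upper bounds in Conditions 2 and 3 then give $\mathbb E_{\hat Q}\ell_n(\theta)\ge\ell_n(\theta_0)-Cnr^2$. Direct calculation gives

$$\mathrm{KL}(\hat Q\,\|\,\Pi)\lesssim s\log(np)+R^2\lesssim s\log(np).$$

Finally, $\int e^{\ell_n(\theta)-\ell_n(\theta_0)}d\Pi$ has mean one. By Jensen's and Markov's inequalities, $\sup_Q\mathcal L(Q)\le\ell_n(\theta_0)+\log n$ with probability at least $1-1/n$. ∎

### S3. Proof of Theorem 3

*Population criterion.* Let $F=\mathbb EF_n$, and suppose that $g\ge0$. By (4.1), $F$ is an average of squares of affine functions of $(b,U)$, so it is convex. A control contributes $h_i^2+g$. Given its label, a treated subject with conditional mean $\mu$ contributes

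$$\mathbb Eq_i(\mu+\sqrt g\,\varepsilon)^2=\{q_i(\mu)+g\}^2+g\,q_i'(\mu)^2+2g^2 .$$

Put $b_0=(\beta_0,\bar\alpha_0)$ and $u=\bar\alpha_0-b_t$. The two possible means are $\mu_\pm=\tilde z_i^Tb_0\pm d_0$, and

$$q_i(\mu_+)-q_i(\mu_-)=4d_0(h_i+u),$$

whatever the value of $U$. Since $\pi x^2+(1-\pi)y^2\ge\pi(1-\pi)(x-y)^2$, we obtain

$$F(b,U;\varsigma)\gtrsim\mathbb P_nw_i(h_i+t_iu)^2+g^2. \tag{S.10}$$

Let $U_0$ be $b_0b_0^T$ with $d_0^2$ subtracted from the diagonal entry for the treatment. This point is feasible and makes $q_i(\mu_\pm)=0$. Therefore $F(b_0,U_0;\varsigma)\lesssim g$.

*Uniform deviation.* For $1\le j\le4$, let $Y_j$ be the maximum of $|\mathbb P_n\mathfrak m(\tilde z_i)(y_i^j-\mathbb Ey_i^j)|$ over monomials $\mathfrak m$ of degree at most four. We have $|\mathfrak m(\tilde z_i)|\le1$ and $\mathbb Ey_i^{2j}\lesssim R^{2j}$. Symmetrization gives $\mathbb EY_j\lesssim R^j\lambda$, and the Efron–Stein inequality gives $\mathrm{var}(Y_j)\lesssim R^{2j}/n$. Hence $Y_j\lesssim R^j\lambda$ with high probability.

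In the summand of $F_n$, the coefficient of $y_i^j$ is a polynomial in $\tilde z_i$ of degree at most four, whose coefficients have $\ell_1$ norm $O(R^{4-j})$. It follows that $|F_n-F|\lesssim R^4\lambda$ throughout the domain, for every $\varsigma$. A quadratic $f$ satisfies $f'(0)=-3f(0)+4f(1/2)-f(1)$. The derivatives of $F_n-F$ along chords of the domain are therefore also $O(R^4\lambda)$.

*Estimation.* At $\varsigma^*$, convexity of $F$ and (4.2) show that every stationary point satisfies

$$F\le F(b_0,U_0;\varsigma^*)+\lambda^2+CR^4\lambda\lesssim R^4\lambda.$$

Thus $\varsigma^*$ passes the test for large $A_4$, and $\hat\sigma^2\le\sigma_0^2$. The selected point has $F\lesssim R^4\lambda$. By (S.10) and (3.1),

$$c\,G(\|\hat\beta-\beta_0\|_2)+(\sigma_0^2-\hat\sigma^2)^2\lesssim R^4\lambda .$$

This proves the bounds for $\hat\beta$ and $\hat\sigma^2$, and (S.1) gives $\mathbb P_nG(h_i)\lesssim\delta_n^2$. Comparing $\hat\alpha$ with $\alpha^*$ through Lemma S2(a,c) gives $\|\Delta\|_2^2\lesssim\delta_n^2+\delta_n\|\Delta\|_2$, so $\|\hat\alpha-\alpha_0\|_2\lesssim\delta_n$.

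Finally, (S.6) and (S.7) did not use Condition 3. They give $\eta\lesssim\delta_n$ and, since $\|\hat b\|_1\le2R$, $B(\hat b)\lesssim R\delta_n$. Pinsker's inequality completes the proof. ∎

### S4. Proof of Theorem 4

**Part (i).** Lemma 1 gives $c\gtrsim n^{-a-2\epsilon}$. For large $n$,

$$\delta_n^2\lesssim n^{a-1/2+13\epsilon/2}=o(n^{-2\epsilon}).$$

Theorem 3 solves (T2) and (T3) with vanishing errors. Thresholding $\hat\beta$ at $n^{-\epsilon}/2$ solves (T1).

**Part (ii).** We use the theorem of Valiant and Vazirani (1986): if a randomized polynomial-time algorithm finds the satisfying assignment of every Boolean formula that has exactly one, then $\mathrm{NP}=\mathrm{RP}$. Constants below may also depend on $a$ and $\epsilon$.

*A linear system.* Write such a formula as a circuit of NAND gates. For binary variables, $\omega_3=\mathrm{NAND}(\omega_1,\omega_2)$ holds exactly when

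$$\omega_1+\omega_2+2\omega_3-\omega_4=2$$

for some binary $\omega_4$, which is then unique. Impose this equation for each gate, and require the output to equal one.

Choose one target variable. Add copies of it, tied to it by equalities, until the total number $k$ of variables is a power of two and at least half of them are copies. The system has at most $k$ equations $\sum_jc_j\omega_j=c_0$, with integer coefficients and $\sum_{j\ge1}|c_j|\le5$. It has a unique solution $\omega\in\{0,1\}^k$.

*The model.* Let $H$ be the symmetric Sylvester–Hadamard matrix of order $k$, with rows $H_j$, so that $H^2=kI$. Let $\mathbf e_j$ be the unit vectors. Take $N=k^L$, where $L$ is a fixed integer larger than $3/\epsilon$. Set

$$\alpha_0=(1,0),\qquad\beta_0=(H\omega/k,\ \omega/k),\qquad\gamma_0=B\,(1,\ -2H\omega/k),$$

where $B>0$ solves $e^B/(1+e^B)^2=n^{-a}$. The design consists of the following rows, none of which depends on $\omega$.

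| Type | $t$ | $z$ | $x$ | Copies | Nominal mean |
|---|---|---|---|---|---|
| Positive, $j\le k$ | 1 | $(H_j,0)$ | $(1,H_j)$ | $N$ | 1 |
| Negative, $j\le k$ | 1 | $(-H_j,0)$ | $(-1,-H_j)$ | $N$ | 0 |
| Upper anchor | 1 | $0$ | $(1,0)$ | $kN$ | 1 |
| Lower anchor | 1 | $0$ | $(-1,0)$ | $kN$ | 0 |
| Link, $j\le k$ | 0 | $(-\mathbf e_j,H_j)$ | $0$ | $N$ | 0 |
| Each equation | 0 | $(\sum_jc_jH_j/5,\,0)$ | $0$ | $N/k$ | $c_0/5$ |

We have $5kN\le n\le6kN$, so $k^3=o(n^\epsilon)$. Direct calculation gives

$$\frac{\|\tilde Z(v,v',u)\|_2^2}{kN}=2\|v\|_2^2+4u^2+\|v'-Hv/k\|_2^2+E(v),\qquad \frac{\|\tilde X(u,v)\|_2^2}{kN}=2\|v+u\mathbf e_1\|_2^2+2u^2,$$

where the equation rows contribute $0\le E(v)\le\|v\|_2^2$. Since $\|Hv/k\|_2\le\|v\|_2$, the eigenvalues of both normalized Gram matrices lie between positive absolute constants.

Every treated row has $x^T\gamma_0=\pm B$, and the two signs occur equally often. Moreover, $p=3k+1$, nonzero coefficients have magnitude at least $1/k$, and $\|\theta_0\|_1\lesssim\sqrt k\log n$. The model thus belongs to $\mathcal P(a,\epsilon)$ for large $k$. These models form the subfamily.

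*Simulation without the solution.* On a positive row, the prognostic effect is $\omega_j$ and the more likely treatment effect is $1-\omega_j$. On a negative row, they are $-\omega_j$ and $\omega_j$. In both cases the unknown bit cancels. Hence each treated response with nominal mean $\mu$ has law

$$(1-\eta_n)N(\mu,1)+\eta_nN(\mu\pm1,1),\qquad\eta_n\le2n^{-a},$$

and each control has law exactly $N(\mu,1)$. The chi-squared divergence of the sample from the product of the nominal normal laws is at most

$$\{1+(e-1)\eta_n^2\}^n-1,$$

which tends to zero because $a>1/2$. The nominal means are determined by the equations alone. We can therefore generate the data in polynomial time without knowing $\omega$, to any polynomial number of bits and within total variation distance $o(1)$.

*Consistency of near-optimal distributions.* Fix $\eta\in(0,1/30]$. There is $\eta'>0$ with the following property: any mixture of two unit-variance normal laws within Kolmogorov distance $\eta'$ of $N(\mu,1)$ has a component mean within $\eta$ of $\mu$. Otherwise, characteristic functions would give mixing distributions that avoid a neighborhood of $\mu$ and yet converge weakly to the point mass at $\mu$.

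Say that $\theta$ *fits* if, for every row, its response law is within $\eta'$ of the nominal law. Suppose that $\theta$ fits, and write $\beta=(\beta^{(1)},\beta^{(2)})$. The anchors force one treatment effect to be within $\eta$ of 1 and the other within $\eta$ of 0. The positive rows then force $|H_j^T\beta^{(1)}-\omega_j'|\le2\eta$ for some binary vector $\omega'$. The equation rows give

$$\Big|\sum_jc_j\omega_j'-c_0\Big|\le15\eta<1 .$$

By integrality and uniqueness, $\omega'=\omega$. Thus rounding $H\beta^{(1)}$ recovers $\omega$, and with it $\theta_0$. The first block of $\beta-\beta_0$ has norm at most $2\eta$. By the link rows, the second has norm at most $3\eta$. Hence $\|\beta-\beta_0\|_2\le4\eta$.

Let $\mathcal U$ be the set of parameters that do not fit. Let $\mathcal E$ be the event that, for every row, the empirical distribution function of its responses is within $\eta'/2$ of the nominal one. Each row has at least $n/(6k^2)$ copies. The Dvoretzky–Kiefer–Wolfowitz inequality gives $P_{\theta_0}(\mathcal E)\to1$ and, for some $\kappa'>0$ depending on $\eta$,

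$$\sup_{\theta\in\mathcal U}P_\theta(\mathcal E)\le2e^{-2\kappa'n/k^2}.$$

Put $I(A)=\int_Ae^{\ell_n(\theta)-\ell_n(\theta_0)}d\Pi$. By Fubini's theorem and Markov's inequality, $I(\mathcal U)\le e^{-\kappa'n/k^2}$ and $I(\mathcal U^c)\le n$ with high probability. On this event, Jensen's inequality shows that every distribution $Q$ satisfies

$$\mathcal L(Q)-\ell_n(\theta_0)\le\sum_{A\in\{\mathcal U,\mathcal U^c\}}Q(A)\log\frac{I(A)}{Q(A)}\le\log(2n)-\frac{\kappa'n}{k^2}Q(\mathcal U).$$

On the other hand, apply (S.9) to the member of $\mathcal Q$ with mean $\theta_0$ and all variances equal to $1/n$. This gives $\sup_{\mathcal Q}\mathcal L\ge\ell_n(\theta_0)-Ck\log^2n$. Every $Q$ with $\mathcal L(Q)\ge\sup_{\mathcal Q}\mathcal L-n^{1-\epsilon}$ therefore has

$$Q(\mathcal U)=O\big(k^2n^{-\epsilon}+k^3\log^2n/n\big)\to0 .$$

This applies to $Q^*$ and to the exact posterior. Since $\eta$ is arbitrary, (a) follows.

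*Hardness.* A solution of any of the four tasks reveals the target bit.

- For (T1), the second block of $\beta_0$ has the same support as $\omega$.
- For (T2), $k^{-1}\sum_j(H_j^T\hat\beta^{(1)}-\omega_j)^2\le1/16$. The average of $H_j^T\hat\beta^{(1)}$ over the copies is thus within $8^{-1/2}<1/2$ of the target bit.
- For (T3), the positive rows of the copies contain at least $n/12$ subjects. Their average $\hat\pi_i$ is within $\sqrt{0.12}+o(1)<1/2$ of one minus the target bit.
- For (T4), draw $\theta$ from the product distribution $Q$ and round $H\beta^{(1)}$.

Run on the simulated data, the assumed algorithm finds the target bit with probability at least $2/3-o(1)$. Taking a majority over repeated runs, with each input variable as the target in turn, finds the satisfying assignment in randomized polynomial time. Hence $\mathrm{NP}=\mathrm{RP}$. ∎
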